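\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\title{Control in Hilbert Space:\\ A Short Proof of a Theorem of Bensoussan, Cheung and Yam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensoussan, Cheung and Yam \cite{BCY} proved global existence and uniqueness for the forward-backward ordinary differential equations (FBODEs) of a control problem in Hilbert space, and for the equation of their decoupling function. The costs are strongly convex with bounded Hessians. The drift is linear and nondegenerate in the control and Lipschitz in the state, with a second derivative that is small and decays at infinity. We give a short proof of this theorem. We integrate both equations backward from the terminal state, and invert the resulting map by the contraction principle in the state space itself. The proof dispenses with one assumption of \cite{BCY}, and it also works under a smallness condition that does not involve the horizon. For a positive control cost, the sufficiency of the Maximum Principle and the Bellman equation follow from the same basic inequality.
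\end{abstract}

\section{INTRODUCTION}

Lifting turns a first order mean field type control problem into a deterministic control problem in a Hilbert space. Hamilton--Jacobi equations in such spaces were studied early on by Barbu and Da Prato \cite{BD}. Bensoussan and Yam \cite{BY} solved the lifted problem for short times, when the drift is the control. Gangbo and M\'esz\'aros \cite{GM} obtained global solutions for displacement convex data. Bensoussan, Cheung and Yam \cite{BCY} allowed a drift $A(x)+Bv$ with $A$ nonlinear, so that the problem need not be convex. Their main result \cite[Theorem 5]{BCY} is the unique solvability on $[0,T]$ of the Pontryagin system and of its decoupling equation, for strongly convex costs, a nondegenerate control and a small, decaying $D^2A$.

Two methods are commonly used to solve forward-backward systems on long intervals. The first, due to Delarue \cite{D}, constructs a decoupling function for short times, bounds its gradient, and restarts. It is the method of \cite{BCY}, and of its extension to general mean field dynamics by Bensoussan, Wong, Yam and Yuan \cite{BWYY}. In \cite{BCY} it takes a contraction on a space of functions of $(x,t)$, two Riccati majorants to produce an invariant set, and an estimate for the differentiated boundary value problem. The second method is the continuation in the coefficients of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}. Its standard form asks for monotonicity on the whole phase space, which fails here unless $A$ is linear (Remark \ref{rem:nonconvex}). Bensoussan, Huang, Tang and Yam \cite{BHTY} developed a version that covers nonlinear drifts, under assumptions of their own.

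We use the fact that a deterministic system can be solved backward in both variables. Each terminal state $\xi$ determines a solution $(Y_s(\xi),Z_s(\xi))$ on all of $[0,T]$, and the only question is whether $\xi\mapsto Y_t(\xi)$ is a bijection. One inequality, applied twice, shows that these solutions stay in a cone and that $|Y_t(\xi_1)-Y_t(\xi_2)|\geq c|\xi_1-\xi_2|$. Since $Y_T$ is the identity, the contraction principle then shows that every $Y_t$ is onto. There is no space of decoupling functions, no invariant set to construct, and no estimate to carry from one time step to the next. Second derivatives enter only afterwards, to differentiate the decoupling function $Z_t\circ Y_t^{-1}$. We obtain \cite[Theorem 5]{BCY} in full, under weaker restrictions on the constants (Remark \ref{rem:compare}). The only tools taken for granted are elementary calculus and integration in Banach spaces, the Picard--Lindel\"of theorem, Gronwall's lemma and the contraction principle.

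The separate ingredients are known; our contribution is their combination into a short proof. The cone bound with the constant $\alpha_s$, its derivation from the pairing $(y,z)$, and the Taylor estimate for $A$ come from \cite{BCY}, and are proved again here. The role of the cone is emphasized in \cite{BWYY}. Pairing the differences of two solutions is the device of \cite{HP,PW}. The formula $Z_t\circ Y_t^{-1}$ is the classical method of characteristics \cite{CS}. It is used in Hilbert space in \cite{GM}, where bijectivity comes from the convexity of the Lagrangian. Our inversion step is the method of continuity \cite[Theorem 5.2]{GT}, in the nonlinear form associated with Campanato \cite{C}. The verification argument follows Mangasarian \cite{M} and \cite[Theorem 6]{BCY}.

Section 2 describes the model. Section 3 presents the FBODEs, the decoupling equation and the backward characteristics. Section 4 contains the two \textit{a priori} estimates. The main theorem is proved in Section 5.1, and Sections 5.2 and 5.3 treat the optimal control and the Bellman equation. For the application to mean field type control we refer to \cite[Section 7]{BCY}.

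\section{THE MODEL}

\subsection{ASSUMPTIONS}\label{sec:assumptions}

The state space $\cH$ and the control space $\cV$ are real Hilbert spaces, and derivatives are taken in the sense of Fr\'echet. The map $A:\cH\to\cH$ is $C^1$, its derivative $DA$ is differentiable, and
\begin{equation}\label{eq:A}
A(0)=0,\qquad \|DA(x)\|\leq\gamma,\qquad
\|DA(x_1)-DA(x_2)\|\leq\frac{b|x_1-x_2|}{1+\max(|x_1|,|x_2|)}.
\end{equation}
The costs $F,F_T:\cH\to\mathbb{R}$ are $C^2$ and vanish at $0$ together with their gradients. For some $\nu,\nu_T>0$,
\begin{equation}\label{eq:F}
\nu I\leq D^2F(x)\leq MI,\qquad \nu_TI\leq D^2F_T(x)\leq M_TI.
\end{equation}
We are given $B\in\mathcal{L}(\cV;\cH)$ and a self-adjoint invertible $N\in\mathcal{L}(\cV;\cV)$ with
\begin{equation}\label{eq:R}
R:=BN^{-1}B^*\geq mI,\qquad m>0.
\end{equation}
There are two restrictions on $b$. The first is that, for some $k$,
\begin{equation}\label{eq:k}
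0<k<\min(m,\nu),\qquad \frac{b^2}{16}<(m-k)(\nu-k).
\end{equation}
To state the second, put
\[
\alpha_s=\frac{M_T^2}{\nu_T}+\frac{\gamma^2+M^2}{k}(T-s),\qquad
\alpha_*=\max\left(\frac{M_T^2}{\nu_T},\ \frac{\gamma+\sqrt{\gamma^2+M^2}}{k}\right).
\]
We require
\begin{equation}\label{eq:small}
b\min(\alpha_0,\alpha_*)\leq\nu.
\end{equation}
These assumptions are in force throughout.

\begin{rem}\label{rem:compare}
Theorem 5 of \cite{BCY} assumes (\ref{eq:A})--(\ref{eq:k}), $b\alpha_0<\nu$ and $\gamma^2<M\|R\|$. Its assumptions therefore imply ours, and the last of them is not needed. For fixed constants with $b>0$, the condition $b\alpha_0<\nu$ bounds $T$. The alternative $b\alpha_*\leq\nu$ allows every $T$.
\end{rem}

\subsection{THE PROBLEM}

Given $x\in\cH$ and $t\in[0,T]$, a control $v\in L^2(t,T;\cV)$ determines a state $X\in H^1(t,T;\cH)$ by
\begin{equation}\label{eq:state}
\frac{dX}{ds}=A(X)+Bv,\qquad X(t)=x.
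\end{equation}
The cost to be minimized is
\begin{equation}\label{eq:cost}
J_{xt}(v)=\int_t^T\Big(F(X(s))+\frac12(Nv(s),v(s))\Big)ds+F_T(X(T)).
\end{equation}

\section{NECESSARY CONDITIONS OF OPTIMALITY}

\subsection{THE SYSTEM}

The Hamiltonian and its gradient in the state are
\[
H(y,z)=F(y)+(A(y),z)-\frac12(Rz,z),\qquad H_y(y,z)=DA(y)^*z+DF(y).
\]
The Maximum Principle leads to the control $u=-N^{-1}B^*z$, where $(y,z)$ is a $C^1$ solution of
\begin{equation}\label{eq:ode}
\frac{dy}{ds}=A(y)-Rz,\qquad -\frac{dz}{ds}=H_y(y,z)
\end{equation}
on $[t,T]$, with the boundary conditions
\begin{equation}\label{eq:bc}
y(t)=x,\qquad z(T)=DF_T(y(T)).
\end{equation}

\subsection{DECOUPLING}

A decoupling function expresses the adjoint state as $z(s)=\Gamma(y(s),s)$. Its equation is
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
-\frac{\partial\Gamma}{\partial s}&=D_x\Gamma\,\big(A(x)-R\Gamma\big)+DA(x)^*\Gamma+DF(x),\\
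\Gamma(x,T)&=DF_T(x).
\end{aligned}\right.
\end{equation}
By a solution we mean a differentiable function of $(x,s)$, with $D_x\Gamma$ locally bounded, that satisfies (\ref{eq:pde}) at every point. No growth condition is imposed. Time derivatives at endpoints are one-sided.

\subsection{BACKWARD CHARACTERISTICS}

Give $\cH\times\cH$ the norm $|y|+|z|$, and let $f(y,z)=(A(y)-Rz,-H_y(y,z))$ be the vector field of (\ref{eq:ode}). By (\ref{eq:A}) and (\ref{eq:F}), we have $|H_y(y,z)|\leq\gamma|z|+M|y|$ and
\begin{equation}\label{eq:lip}
|H_y(y_1,z_1)-H_y(y_2,z_2)|\leq\gamma|z_1-z_2|+\Big(M+\frac{b|z_2|}{1+|y_2|}\Big)|y_1-y_2|.
\end{equation}
So $f$ has linear growth and is Lipschitz on bounded sets. For each $\xi\in\cH$, equation (\ref{eq:ode}) therefore has a unique solution
\[
U_s(\xi)=(Y_s(\xi),Z_s(\xi)),\quad 0\leq s\leq T,\qquad\text{with}\quad U_T(\xi)=(\xi,DF_T(\xi)).
\]
We call it a \emph{characteristic}. The solutions of (\ref{eq:ode})--(\ref{eq:bc}) are exactly the restrictions to $[t,T]$ of the characteristics with $Y_t(\xi)=x$.

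\section{\textit{A PRIORI} ESTIMATES}

\subsection{THE BASIC INEQUALITY}

Integrating the last bound of (\ref{eq:A}) along a segment gives
\[
|A(\bar y)-A(y)-DA(y)(\bar y-y)|\leq\frac{b|\bar y-y|^2}{2(1+|y|)}.
\]
With the strong convexity of $F$, this yields, for all $y,\bar y,z\in\cH$,
\begin{equation}\label{eq:support}
H(\bar y,z)-H(y,z)-(H_y(y,z),\bar y-y)\geq\frac12\Big(\nu-\frac{b|z|}{1+|y|}\Big)|\bar y-y|^2.
\end{equation}
Let $(y_1,z_1)$ and $(y_2,z_2)$ solve (\ref{eq:ode}), and write $\tilde y=y_1-y_2$, $\tilde z=z_1-z_2$. Then
\[
-\frac{d}{ds}(\tilde y,\tilde z)=(R\tilde z,\tilde z)+\Big[(H_y(y_1,z_1)-H_y(y_2,z_2),\tilde y)-(A(y_1)-A(y_2),\tilde z)\Big].
\]
The bracket is the sum of the left sides of (\ref{eq:support}) for $(y,\bar y,z)=(y_1,y_2,z_1)$ and $(y_2,y_1,z_2)$. Hence
\begin{equation}\label{eq:mono}
-\frac{d}{ds}(\tilde y,\tilde z)\geq m|\tilde z|^2+\Big(\nu-\frac{b|z_1|}{2(1+|y_1|)}-\frac{b|z_2|}{2(1+|y_2|)}\Big)|\tilde y|^2.
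\end{equation}

\subsection{FIRST ESTIMATE}

We first compare a characteristic with the zero solution.

\begin{prop}\label{prop:cone}
Every characteristic $(y,z)$ satisfies $|z(s)|\leq\min(\alpha_s,\alpha_*)|y(s)|$ on $[0,T]$. In particular, by (\ref{eq:small}),
\begin{equation}\label{eq:cone}
b|z(s)|\leq\nu|y(s)|.
\end{equation}
\end{prop}

\begin{proof}
From (\ref{eq:mono}) with $(y_2,z_2)=(0,0)$, and then (\ref{eq:k}),
\[
-\frac{d}{ds}(y,z)\geq m|z|^2+\nu|y|^2-\frac b2|y||z|\geq k(|y|^2+|z|^2).
\]
Let $a(s)$ be either $\alpha_s$ or the constant $\alpha_*$, and put $g=(y,z)-|z|^2/a$. Since $|z'|\leq\gamma|z|+M|y|$, minimizing over $|y|$ gives
\[
-g'\geq k(|y|^2+|z|^2)-\frac{2|z|}{a}(\gamma|z|+M|y|)-\frac{a'|z|^2}{a^2}
\geq\frac{|z|^2}{ka^2}\Big((ka-\gamma)^2-\gamma^2-M^2-ka'\Big).
\]
The right side is nonnegative for both choices of $a$. Also $g(T)\geq(\nu_T-M_T^2/a(T))|y(T)|^2\geq0$. Thus $g\geq0$ on $[0,T]$, and $|z|^2\leq a\,(y,z)\leq a|y||z|$.
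\end{proof}

\subsection{SECOND ESTIMATE}

We next compare two characteristics. Set
\[
L=\gamma+\|R\|+M+\nu,\qquad C=(1+M_T)e^{LT},\qquad c=\nu_T/C.
\]

\begin{prop}\label{prop:two}
For $\xi_1,\xi_2\in\cH$, let $\tilde\xi=\xi_1-\xi_2$, $\tilde y(s)=Y_s(\xi_1)-Y_s(\xi_2)$ and $\tilde z(s)=Z_s(\xi_1)-Z_s(\xi_2)$. For all $s,t\in[0,T]$,
\begin{equation}\label{eq:two}
|\tilde y(s)|+|\tilde z(s)|\leq C|\tilde\xi|,\qquad
|\tilde y(s)-\tilde y(t)|\leq LC|s-t||\tilde\xi|,\qquad
|\tilde y(s)|\geq c|\tilde\xi|.
\end{equation}
\end{prop}

\begin{proof}
By (\ref{eq:lip}) and (\ref{eq:cone}), $|\tilde y'|+|\tilde z'|\leq L(|\tilde y|+|\tilde z|)$. Gronwall's lemma gives the first bound, and integration gives the second. By (\ref{eq:mono}) and (\ref{eq:cone}), the scalar product $(\tilde y,\tilde z)$ is nonincreasing. Therefore
\[
\nu_T|\tilde\xi|^2\leq(\tilde y(T),\tilde z(T))\leq(\tilde y(s),\tilde z(s))\leq C|\tilde\xi||\tilde y(s)|,
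\]
which is the third bound.
\end{proof}

\begin{rem}\label{rem:nonconvex}
The restriction to the cone (\ref{eq:cone}) matters. Monotonicity of the system on all of $\cH\times\cH$ would make $F+\lambda(A(\cdot),z)$ convex for every $z$ and every real $\lambda$. Letting $\lambda\to\pm\infty$ shows that $A$ would be linear.
\end{rem}

\section{GLOBAL SOLUTION}

\subsection{STATEMENT OF RESULTS}

By Remark \ref{rem:compare}, the following result contains \cite[Theorem 5]{BCY}.

\begin{thm}\label{thm:main}
Under the assumptions of Section \ref{sec:assumptions}, the following hold.
\begin{enumerate}
\item[(i)] For every $(x,t)\in\cH\times[0,T]$, the system (\ref{eq:ode})--(\ref{eq:bc}) has exactly one solution. The function $\Gamma(x,t):=z(t)$ is continuous and $(C/c)$-Lipschitz in $x$, and $z(s)=\Gamma(y(s),s)$ on $[t,T]$.
\item[(ii)] The function $\Gamma$ solves (\ref{eq:pde}) on $\cH\times[0,T]$. Every solution of (\ref{eq:pde}) on $\cH\times[t_0,T]$, where $0\leq t_0<T$, coincides there with $\Gamma$.
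\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
We show that every $Y_t:\cH\to\cH$ is a bijection. It is injective by (\ref{eq:two}). Suppose that $Y_s$ is bijective and that $|s-t|\leq c/(2LC)$, and let $x\in\cH$. By (\ref{eq:two}), $Y_s^{-1}$ is $(1/c)$-Lipschitz and $Y_s-Y_t$ is $(c/2)$-Lipschitz. Thus
\[
\xi\longmapsto Y_s^{-1}\big(x+Y_s(\xi)-Y_t(\xi)\big)
\]
is a contraction of $\cH$. Its fixed point satisfies $Y_t(\xi)=x$, so $Y_t$ is bijective. Starting from $Y_T=I$, we reach every $t\in[0,T]$ in finitely many steps. This proves existence and uniqueness, and
\begin{equation}\label{eq:Gamma}
\Gamma(Y_s(\xi),s)=Z_s(\xi),\qquad\text{that is,}\qquad\Gamma(\cdot,s)=Z_s\circ Y_s^{-1}.
\end{equation}
The Lipschitz bound follows from (\ref{eq:two}). So does the continuity, since for $\xi=Y_t^{-1}(x)$,
\begin{equation}\label{eq:inv}
c\,|Y_{t+\tau}^{-1}(x+w)-\xi|\leq|x+w-Y_{t+\tau}(\xi)|=O(|w|+|\tau|).
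\end{equation}
This proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
We check that the characteristics and the inverse map are differentiable, and then differentiate (\ref{eq:Gamma}).

\emph{The characteristics.} This is the usual differentiability with respect to the data. We recall the argument because $D^2A$ is not assumed continuous. Fix $\xi$. The operators $K_s=Df(U_s(\xi))$ are uniformly bounded. For continuous $\varphi$, the function $K_s\varphi(s)$ is a bounded pointwise limit of continuous difference quotients, and so is integrable. Hence the linear equation
\[
P_sh=(h,D^2F_T(\xi)h)-\int_s^TK_rP_rh\,dr
\]
defines bounded operators $P_s:\cH\to\cH\times\cH$. Put $\Delta_s=U_s(\xi+h)-U_s(\xi)$. By Gronwall's lemma,
\[
\sup_s|\Delta_s-P_sh|\leq\mathrm{const}\int_0^T\big|f(U_r(\xi)+\Delta_r)-f(U_r(\xi))-K_r\Delta_r\big|\,dr.
\]
As $|\Delta_r|\leq C|h|$, the integrand is $O(|h|)$ uniformly in $r$, and $o(|h|)$ for each $r$. The integral is $o(|h|)$ by dominated convergence. Since $\partial_sU=f(U)$ is jointly continuous, $U$ is differentiable in $(\xi,s)$.

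\emph{The inverse.} Let $x=Y_t(\xi)$, $E=D_\xi Y_t(\xi)$ and $h=Y_{t+\tau}^{-1}(x+w)-\xi$. By (\ref{eq:inv}),
\begin{equation}\label{eq:expand}
w=Y_{t+\tau}(\xi+h)-Y_t(\xi)=Eh+\tau\,\partial_tY_t(\xi)+o(|w|+|\tau|).
\end{equation}
By (\ref{eq:two}), $E$ is bounded below, so it is injective with closed range. For $\tau=0$ and $w$ orthogonal to this range, (\ref{eq:expand}) gives $|w|^2=o(|w|^2)$. The orthogonal complement is therefore trivial, and $E$ is invertible. Solving (\ref{eq:expand}) for $h$ shows that $(x,t)\mapsto Y_t^{-1}(x)$ is differentiable.

\emph{The equation.} It follows that $\Gamma$ is differentiable, with $\|D_x\Gamma\|\leq C/c$. Differentiating $\Gamma(Y_s(\xi),s)=Z_s(\xi)$ in $s$ gives (\ref{eq:pde}) at $(Y_s(\xi),s)$, and hence everywhere, because $Y_s$ is onto. If $G$ is any solution on $\cH\times[t_0,T]$, then (\ref{eq:ode}) and (\ref{eq:pde}) show that $q(s)=G(Y_s(\xi),s)-Z_s(\xi)$ satisfies
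\[
q'=\big(D_xG(Y_s(\xi),s)R-DA(Y_s(\xi))^*\big)q,\qquad q(T)=0.
\]
The coefficient is bounded on $[t_0,T]$ by compactness, so $q=0$. By (\ref{eq:Gamma}), $G=\Gamma$.
\end{proof}

\subsection{OPTIMAL CONTROL}

From now on we also assume $N\geq0$. This is implicit in \cite{BCY}, where the cost is taken to be coercive. As $N$ is invertible, it is then positive definite.

\begin{thm}\label{thm:opt}
Under the assumptions of Theorem \ref{thm:main} and $N\geq0$, let $(y,z)$ solve (\ref{eq:ode})--(\ref{eq:bc}) and let $u=-N^{-1}B^*z$. For every $\bar x\in\cH$ and every control $v$,
\begin{equation}\label{eq:verif}
J_{\bar xt}(v)\geq J_{xt}(u)+(\Gamma(x,t),\bar x-x)+\frac12\int_t^T(N(v-u),v-u)\,ds.
\end{equation}
In particular, $u$ is the unique minimizer of $J_{xt}$.
\end{thm}

\begin{proof}
The state of $u$ issued from $x$ is $y$. Let $X$ be the state of $v$ issued from $\bar x$. Since $B^*z=-Nu$, we have almost everywhere
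\[
F(X)-F(y)+(Nu,v-u)+\frac{d}{ds}(z,X-y)=H(X,z)-H(y,z)-(H_y(y,z),X-y).
\]
The right side is nonnegative by (\ref{eq:support}) and (\ref{eq:cone}). Integrate over $[t,T]$. The convexity of $F_T$ gives $(z(T),X(T)-y(T))\leq F_T(X(T))-F_T(y(T))$, and
\[
2(Nu,v-u)=(Nv,v)-(Nu,u)-(N(v-u),v-u).
\]
This yields (\ref{eq:verif}). For the last assertion take $\bar x=x$.
\end{proof}

\subsection{BELLMAN EQUATION}

Let $V(x,t)=\inf_vJ_{xt}(v)$ be the value function.

\begin{thm}\label{thm:bellman}
Under the assumptions of Theorem \ref{thm:opt}, $V$ is $C^1$, $D_xV=\Gamma$, and
\begin{equation}\label{eq:bellman}
-\frac{\partial V}{\partial t}=H(x,D_xV),\qquad V(x,T)=F_T(x).
\end{equation}
It is the only $C^1$ solution whose gradient in $x$ is Lipschitz in $x$, uniformly in $t$.
\end{thm}

\begin{proof}
Minimizing (\ref{eq:verif}) over $v$, and then exchanging $x$ and $\bar x$, gives
\[
0\leq V(\bar x,t)-V(x,t)-(\Gamma(x,t),\bar x-x)\leq(\Gamma(\bar x,t)-\Gamma(x,t),\bar x-x)\leq\frac Cc|\bar x-x|^2.
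\]
Hence $D_xV=\Gamma$. Let $(y,z)$ be the characteristic with $y(t)=x$. For $s\in[0,T]$, the same inequalities at time $s$, and Theorem \ref{thm:opt}, give
\begin{align*}
V(x,s)&=V(y(s),s)+(z(s),x-y(s))+O(|s-t|^2),\\
V(y(s),s)&=F_T(y(T))+\int_s^T\Big(F(y)+\frac12(Rz,z)\Big)dr.
\end{align*}
Differentiating at $s=t$, where $z=\Gamma(x,t)$, we find
\[
-\frac{\partial V}{\partial t}(x,t)=F(x)+\frac12(Rz,z)+(z,A(x)-Rz)=H(x,\Gamma(x,t)).
\]
Both partial derivatives are continuous, so $V$ is a $C^1$ solution of (\ref{eq:bellman}).

If $W$ is another solution in the stated class, then
\[
\frac{\partial}{\partial t}(W-V)+\Big(D_x(W-V),\,A(x)-\frac12R(D_xW+D_xV)\Big)=0.
\]
The vector field in this transport equation is continuous and uniformly Lipschitz in $x$, so its trajectories exist up to time $T$. The difference $W-V$ is constant along them and vanishes at time $T$. Thus $W=V$.
\end{proof}

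\begin{rem}
Second derivatives were needed only for Theorem \ref{thm:main}(ii). Theorems \ref{thm:main}(i), \ref{thm:opt} and \ref{thm:bellman} keep the same proofs when $A$, $F$ and $F_T$ are only $C^1$, the other assumptions being unchanged. Condition (\ref{eq:F}) then means that $DF$ and $DF_T$ are Lipschitz with constants $M$, $M_T$, and strongly monotone with constants $\nu$, $\nu_T$. This is useful for lifted functionals, which can fail to be $C^2$ even for smooth data \cite[Appendix A]{GM}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BD} V. Barbu and G. Da Prato, Global existence for the Hamilton--Jacobi equations in Hilbert space, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 8 (1981), 257--284.

\bibitem{BCY} A. Bensoussan, H. H. Cheung and S. C. P. Yam, Control in Hilbert space and first order mean field type problem, arXiv:2108.11237 (2021).

\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam, On mean field monotonicity conditions from control theoretical perspective, arXiv:2412.05189 (2024).

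\bibitem{BWYY} A. Bensoussan, T. K. Wong, S. C. P. Yam and H. Yuan, A theory of first order mean field type control problems and their equations, arXiv:2305.11848 (2023).

\bibitem{BY} A. Bensoussan and S. C. P. Yam, Control problem on space of random variables and master equation, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019), article 10.

\bibitem{C} S. Campanato, On the condition of nearness between operators, \emph{Ann. Mat. Pura Appl.} (4) 167 (1994), 243--256.

\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{D} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002), 209--286.

\bibitem{GM} W. Gangbo and A. R. M\'esz\'aros, Global well-posedness of master equations for deterministic displacement convex potential mean field games, arXiv:2004.01660 (2020).

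\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{M} O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, \emph{SIAM J. Control} 4 (1966), 139--152.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\end{thebibliography}

\end{document}
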